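# Tilted Relaxation Methods for Nonsmooth Sparsity Constrained Optimization: The Optimal Polynomial-Time Error for Every Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for nonsmooth sparsity constrained optimization contain an error term that does not vanish: the Lipschitz constant of the objective times the norm of the optimal solution. This paper determines, for every finite convex loss, how much error is unavoidable in polynomial time. We attach to the loss a decreasing sequence of moduli through a Courant–Fischer formula. For a norm, the first modulus is given by its Lipschitz constant. We prove that when the output may have $k$ nonzero entries, the optimal error is governed by the $k$-th modulus. The upper bound is attained by a method that solves a short sequence of convex problems with random linear perturbations. The lower bound is an NP-hardness reduction that works for each loss separately. The two bounds agree up to a factor $1\pm\eta$ in the index and constant factors in the scale, for all strong convexity and smoothness parameters and every fixed ratio of output to target sparsity. As one consequence, sparse $\ell_p$ regression has an additive approximation scheme exactly when $p>2$, unless P = NP.

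## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\ F(x)\triangleq f(x)+h(Ax-b),\quad \text{s.t. } \|x\|_0\le s, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, $f$ is smooth and convex, and $h:\mathbb R^m\to\mathbb R$ is any convex function. Sparse robust regression, quantile regression, Chebyshev regression and support vector machines all have this form.

Let $F_R\triangleq\min\{F(x):\|x\|_0\le s,\ \|x\|\le R\}$. This is the optimal value of (1) once $R\ge\|\bar x\|$ for a global solution $\bar x$. An algorithm receives a budget $k\ge s$ and returns a $k$-sparse $x$. Its *error* is $F(x)-F_R$. Problem (1) itself is the case $k=s$.

**Table 1.** Global guarantees for Problem (1). Here $L_F,L_h$ are Lipschitz constants, $a$ bounds the column norms of $A$, and $\kappa$ is a restricted condition number.

| Method | Losses | Sparsity | Error | Matching hardness |
|---|---|---|---|---|
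| PSGD [13], SPGM [22] | Lipschitz | $s$ | $O(L_FR)$ | not given |
| Maurey sampling [15], $f=0$ | Lipschitz | $k$ | $L_haR\sqrt{s/k}$ | not given |
| Vector balancing [17], $f=0$ | norms | $k$ | via balancing constants | not given |
| Shapley–Folkman [2], ridge $f$ | convex | $s+O(\operatorname{rank}A)$ | $0$ | not given |
| Regularized thresholding [3] | smooth | $O(\kappa s)$ | $0$ | nearly, under Small-Set Expansion [12] |
| **This paper** | **all finite convex** | **any $k\ge s$** | **Equation (3)** | **for each loss** |

The first obstacle in (1) is the cardinality constraint. For smooth objectives, greedy and thresholding methods trade sparsity for accuracy [18], and $O(\kappa s)$ nonzero entries remove the error [3]. Lin, Mirrokni and Woodruff [12] showed that the exponent of $\kappa$ is optimal for least squares, under a form of the Small-Set Expansion Hypothesis. Hardness for particular losses also appears in [8, 16]. When $A$ has low rank, convex relaxations can be sparsified without loss [2, 21].

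The second obstacle is nonsmoothness. Yuan [22] analyzed smoothing proximal gradient methods (SPGM) and obtained limiting errors of $L_F\|\bar x\|$ and $3L_F\|\bar x\|$, in line with the projected subgradient method (PSGD) [13]. That paper calls this term irreducible but proves no lower bound. The zero vector already satisfies $F(0)-F(\bar x)\le L_F\|\bar x\|$, so it is natural to ask when an efficient method can do better. For norms, Reis and Rothvoss [17], following [5], bound the error of sparse convex combinations by vector balancing constants. For $f=0$, their results give the $\ell_p$ upper bounds of Section 5 when $2\le p<\infty$.

Three questions remain. ***(i)*** Which property of a general convex loss controls the error? ***(ii)*** Can one algorithm attain the best error for all losses, with the exact budget $k=s$ included? ***(iii)*** Is the remaining error forced by computational hardness?

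We answer them with the following quantity. For $1\le d\le m$ and $r\ge0$, the ***$d$-th modulus*** of $h$ is

$$\omega_d(h;r)\triangleq\sup_{y_0,q\in\mathbb R^m}\ \sup_{\dim E=d}\ \min_{y\in E,\ \|y\|=r}\big[h(y_0+y)-h(y_0)-\langle q,y\rangle\big], \tag{2}$$

where $E$ ranges over linear subspaces. We set $\omega_d=0$ for $d>m$. If $f$ is $V$-strongly convex and $M$-smooth, put

$$\mathcal E_d(\theta)\triangleq\sup_{0\le r\le R}\Big\{\omega_d\Big(h;\ \theta ar\sqrt{\tfrac sk}\Big)+\frac{\theta^2Ms}{2k}r^2-\frac V2r^2\Big\}. \tag{3}$$

Our main result is that for every $\eta\in(0,1)$ there are $c,C>0$, depending only on $\eta$, such that

$$\mathcal E_{\lceil(1+\eta)k\rceil}(c)\ \le\ \text{optimal polynomial-time error for the loss }h\ \le\ \mathcal E_{\lceil(1-\eta)k\rceil}(C).$$

The error is taken in the worst case over $A$, $b$ and $f$. Theorems 4.1 and 4.5 are the precise statements.

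**Contributions.** ***(i)*** We give a Tilted Relaxation Method (TRM) that needs no knowledge of the moduli (Section 2). We show that it can fail to sparsify only if $h$ is curved on a whole subspace of large dimension (Section 3). ***(ii)*** We prove the two bounds above, and a refinement for $k=s$ in which a ridge term costs nothing (Section 4). ***(iii)*** We evaluate the bounds for standard losses. The error term of [22] has the right order for $\ell_1$ regression, but is too large by nearly $\sqrt s$ for $\ell_\infty$ regression (Section 5).

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_H^2=x^{\mathsf T}Hx$. The vectors $e_i$ form the standard basis. The letter $k$ always denotes output sparsity, not the block size of [22].

## 2 Tilted Relaxation Methods

**Assumption 2.1.** There are $0\le V\le M$ and a symmetric matrix $H$ with diagonal entries at most $M$ such that, for all $x,x'$,

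$$\tfrac V2\|x'-x\|^2\le f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\le\tfrac12\|x'-x\|_H^2 .$$

**Assumption 2.2.** Every column of $A$ has norm at most $a$, where $a>0$.

**Remarks.** ***(i)*** Any $M$-smooth, $V$-strongly convex $f$ qualifies, and $V=0$ is allowed. ***(ii)*** We impose these inequalities on all vectors, whereas [22] imposes them on sparse vectors. On the other hand, our error bounds need no Lipschitz assumption on $f$ or $h$.

Write $\varphi\triangleq F-\frac V2\|\cdot\|^2$, which is convex.

▶ **Relaxation.** We use the $s$-support norm [1], which underlies the Boolean relaxation of [14]. With the convention $0/0=0$,

$$\|w\|_{(s)}^2\triangleq\min\Big\{\sum_i w_i^2/z_i:\ z\in[0,1]^n,\ \sum_iz_i\le s\Big\}.$$

We have $\|w\|_{(s)}\ge\|w\|$, with equality for $s$-sparse $w$. Therefore the convex problem

$$\min_{\|w\|_{(s)}\le R}\ \varphi(w)+\tfrac V2\|w\|_{(s)}^2 \tag{4}$$

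has value at most $F_R$.

▶ **Tilting.** Fix a threshold $\tau>0$. The *free* coordinates of $x$ are $J(x)\triangleq\{i:0<|x_i|<\tau\}$. Define the polytope

$$P(x)\triangleq\{x':\ x'_i=x_i\ (i\notin J(x)),\ \ 0\le\operatorname{sign}(x_i)x'_i\le\tau\ (i\in J(x)),\ \ \|x'\|_1=\|x\|_1\}.$$

If $x'\in P(x)$, then $P(x')\subseteq P(x)$. A *tilt of strength $t$* draws $g$ uniformly from $[-1,1]^n$ and computes

$$x^+\in\arg\min_{x'\in P(x)}\ \varphi(x')-t\langle g,x'\rangle. \tag{5}$$

> **Algorithm 1: Tilted Relaxation Method**
>
> Input: $s\le k<n$, a radius $R$, and a tolerance $\epsilon>0$.
>
> ▶ Option I (any $k$, given $\eta$): $D=\lceil(1-\eta/2)k\rceil$.
> ▶ Option II ($k=s$): $D=1$.
>
> (S1) Let $w$ solve (4). If $\|w\|_0\le k$, return $w$.
>
> (S2) Put $\ell=k-D+1$. Choose $\tau>0$ with $\sum_i\min(|w_i|,\tau)=\ell\tau$. Set $x=w$.
>
> (S3) For $j=\lceil\log_2(n/D)\rceil-1$ down to $0$, put $d=2^jD$ and $\rho_d=2\tau\min(d,\ell)$. Starting from $t=\epsilon/(n\rho_d)$, try independent tilts, and double $t$ after every $\lceil2\log_2n\rceil$ trials. At the first trial with $|J(x^+)|\le d$, set $x=x^+$ and go to the next $j$.
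>
> (S4) Return $x$.

The threshold in (S2) exists because $\sum_i\min(|w_i|/\tau,1)$ decreases continuously from $\|w\|_0>\ell$ to $0$.

Random linear objectives were used for partial coloring by Eldan and Singh [6], and for Shapley–Folkman rounding by Udell and Boyd [19]. Halving the number of fractional coordinates is standard in discrepancy theory. Our contribution is the analysis for arbitrary convex objectives in terms of (2), and the proof that it is optimal.

## 3 Smoothness and Rounding Analysis

### 3.1 Smoothness Analysis

**Lemma 3.1.** (Proof in Appendix B.1) Let $h$ be convex.

**(a)** $\omega_d(h;r)$ is nonnegative and nonincreasing in $d$. It is unchanged when an affine function is added to $h$.

**(b)** $\omega_d(h;r)/r$ is nondecreasing in $r$. Hence $\sum_j\omega_d(h;r_j)\le\omega_d(h;\sum_jr_j)$.

**(c)** If $h$ is a seminorm and $d\le m$, then $\omega_d(h;r)=r\beta_d(h)$, where

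$$\beta_d(h)\triangleq\max_{\dim E=d}\ \min_{y\in E,\ \|y\|=1}h(y).$$

**Proposition 3.2.** (Proof in Appendix B.2) The moduli of standard losses are as follows. The first two rows hold for $d\le m$, and the others for $d\le m/2$.

| Loss $h(y)$ | $\omega_d(h;r)$ |
|---|---|
| Quadratic with Hessian eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ | $\lambda_dr^2/2$ |
| $\ell_p$ norm, $2\le p\le\infty$ | $r\,d^{1/p-1/2}$ |
| $\ell_p$ norm, $1\le p\le2$ | $\Theta(r\,m^{1/p-1/2})$ |
| Hinge or quantile loss | $\Theta(r\sqrt m)$ |
| Sum of the $j$ largest absolute entries | $\Theta(r\min\{\sqrt j,\ j/\sqrt d\})$ |
| Huber loss with parameter $\mu$; logistic loss ($\mu=1$) | $\Theta(\min\{r^2/\mu,\ r\sqrt m\})$ |

**Remarks.** The numbers $\beta_d(h)$ are the classical Bernstein numbers of the identity map from $\ell_2^m$ to $(\mathbb R^m,h)$. They act as singular values of the loss, and $\beta_1(h)=L_h$.

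### 3.2 Rounding Analysis

**Lemma 3.3.** (Proof in Appendix B.3) Let $w,\ell,\tau$ be as in (S2), and put $r\triangleq\ell\tau/\sqrt s$. Then $r\le R$, and every $x\in P(w)$ satisfies:

**(a)** $F(x)-F_R\le\varphi(x)-\varphi(w)+\frac V2r^2\big(\frac s\ell-1\big)$.

**(b)** If $|J(x)|\le D$, then $\|x\|_0\le k$.

**(c)** If $|J(x)|\le2d$, then $P(x)$ has $\ell_1$-diameter at most $\rho_d$.

The next lemma is the core of the upper bound.

**Lemma 3.4.** (Proof in Appendix B.4) For every $\eta\in(0,1)$ there is $C_1=C_1(\eta)$ with the following property. Let $|J(x)|\le2d$, and let $P(x)$ have $\ell_1$-diameter at most $\rho$, where $\rho>0$. Put $\sigma=C_1\rho/\sqrt d$. If

$$t\rho>\omega_{\lceil(1-\eta)d\rceil}(h;a\sigma)+\tfrac12(M-V)\sigma^2, \tag{6}$$

then, with probability at least $1/2$, every minimizer in (5) has at most $d$ free coordinates.

**Remarks.** At a minimizer with many free coordinates, the random tilt must agree with a subgradient of $\varphi$ in many directions. If this happens often, the subgradients fill a set of large volume. That forces $h$ to grow in every direction of a large subspace.

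## 4 Error Analysis

### 4.1 Upper Bounds

**Theorem 4.1.** (Proof in Appendix C.1) ***Error for Every Convex Loss.*** For every $\eta\in(0,1)$ there is $C=C(\eta)$ such that, with probability at least $1-1/n$, Option I returns a $k$-sparse $x$ with

$$F(x)\le F_R+\mathcal E_{\lceil(1-\eta)k\rceil}(C)+\epsilon .$$

When $k=s$, this bound charges $O(MR^2)$ even if $f$ is a ridge term. Option II removes that charge.

**Theorem 4.2.** (Proof in Appendix C.1) ***Exact Sparsity with a Ridge Term.*** There is an absolute constant $C$ such that, with probability at least $1-1/n$, Option II returns an $s$-sparse $x$ with

$$F(x)\le F_R+C(M-V)R^2+\sum_{j=0}^{\lfloor\log_2s\rfloor}\omega_{2^j}\big(h;\ CaR\sqrt{2^j/s}\big)+\epsilon .$$

**Proposition 4.3.** (Proof in Appendix C.2) Suppose that $F$ can be evaluated to any precision in polynomial time, and that $\varphi$ is $G$-Lipschitz on the ball of radius $2\sqrt sR$. With the same probability, Algorithm 1 solves $O(\log^2n\cdot\log(2+nGR/\epsilon))$ convex problems. It can be run in finite precision, in time polynomial in the input length and $\log(2+GR/\epsilon)$, with $2\epsilon$ in place of $\epsilon$ in both theorems.

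### 4.2 Lower Bounds

We first show hardness for the distance from sparse vectors to an affine subspace. Two features are essential. The ambient dimension barely exceeds $k$, and the constant in the gap does not depend on $k/s$.

**Lemma 4.4.** (Proof in Appendix C.3) For every rational $\eta\in(0,1)$ there is $c_1\in(0,1]$ such that the following holds for each fixed rational $K\ge1$. A 3SAT formula $\Phi$ can be mapped in polynomial time to integers $s$, $k=Ks$, $n=(1+\eta)k$ and a nonempty rational affine subspace $W\subseteq\mathbb R^n$ such that:

**(a)** If $\Phi$ is satisfiable, then $W$ contains a $0/1$ vector with exactly $s$ ones.

**(b)** Otherwise, $\operatorname{dist}(x,W)\ge c_1s/\sqrt k$ for every $k$-sparse $x$.

A *witness* for $\gamma<\mathcal E_d(c)$ is a choice of $r,y_0,q,E$ in (2) and (3) whose value exceeds $\gamma$. If the modulus is zero, $r$ alone suffices. A witness depends on the loss and the parameters, but not on $\Phi$.

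**Theorem 4.5.** (Proof in Appendix C.4) ***Hardness for Every Convex Loss.*** For every $\eta\in(0,1)$ there is $c=c(\eta)>0$ such that the following holds for each fixed rational $K\ge1$. A 3SAT formula $\Phi$ determines polynomially bounded integers $s$ and $k=Ks$. Take any convex $h$, any $a,R>0$, any $0\le V\le M$, and any

$$0\le\gamma<\mathcal E_{\lceil(1+\eta)k\rceil}(c).$$

Given $\Phi$ and a witness, one can construct in polynomial time an instance of (1) with loss $h$ such that:

**(a)** $\|A\|\le a$, and $f$ is quadratic with $VI\preceq\nabla^2f\preceq MI$.

**(b)** From any $k$-sparse $x$ with $F(x)\le F_R+\gamma$, one can decide in polynomial time whether $\Phi$ is satisfiable.

For $K=1$, the same holds for every $0\le\gamma<\omega_{\lceil(1+\eta)s\rceil}(h;caR)+\frac12c^2(M-V)R^2$, given a corresponding witness.

**Remarks.** ***(i)*** Consider a family of losses whose witnesses can be computed in polynomial time. A polynomial-time algorithm with error $\gamma$ would imply P = NP, or RP = NP if it is randomized. If witnesses merely have polynomial length, it would imply NP $\subseteq$ P/poly. ***(ii)*** For $k=s$ and $M\ge2V$, the optimal error is $\omega_{(1\pm\eta)s}(h;\Theta(aR))+\Theta(MR^2)$. ***(iii)*** If $h$ is a norm, we may take $y_0=q=0$. For $M=V=\lambda$, the main construction then has $f=\frac\lambda2\|x\|^2$, as in the experiments of [22].

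## 5 Applications

In the two examples below, take $\eta=1/2$ and $k\le m/4$. Lower bounds refer to fixed ratios $k/s$.

▶ **Norm losses.** For $f=0$, the optimal error has order $aR\,\beta_{(1\pm\eta)k}(h)\sqrt{s/k}$. For $f=\frac\lambda2\|x\|^2$ and $k/s$ above an absolute constant, (3) is the maximum of a concave quadratic in $r$. For the two problems tested in [22] we obtain:

| Loss | $f=0$, $k=s$ | $f=\frac\lambda2\lVert x\rVert^2$, $k\ge Cs$ |
|---|---|---|
| $\ell_1$ | $\Theta(aR\sqrt m)$ | $\Theta\big(\min\{aR\sqrt{ms/k},\ a^2ms/(\lambda k)\}\big)$ |
| $\ell_\infty$ | $\Theta(aR/\sqrt s)$ | $\Theta\big(\min\{aR\sqrt s/k,\ a^2s/(\lambda k^2)\}\big)$ |

▶ **Quadratic losses.** For $V>0$, $\mathcal E_d(\theta)$ vanishes exactly when $k/s\ge\theta^2(a^2\lambda_d+M)/V$. Thus the sparsity needed for zero error depends on the $k$-th eigenvalue of the loss, not the largest. The case $h=0$ is the linear dependence on the condition number studied in [3, 12], here with global constants and under P $\ne$ NP.

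At exact sparsity, the $\ell_p$ losses split into two classes.

**Corollary 5.1.** (Proof in Appendix C.5) Fix $p\in[1,\infty]$, and consider minimizing $\frac\lambda2\|x\|^2+\|Ax-b\|_p$ subject to $\|x\|_0\le s$, where $\lambda\ge0$ is part of the input.

**(a)** For $p\ge2$, Option II has error $O\big(aR\,s^{1/p-1/2}\min\{p,\log2s\}\big)$.

**(b)** For $p>2$ and every fixed $\delta>0$, error $\delta L_h\|A\|R$ is attainable in randomized polynomial time.

**(c)** For $p\le2$, attaining error $\delta L_h\|A\|R$ is NP-hard for some absolute $\delta>0$.

## 6 Conclusions

The error that polynomial-time algorithms must incur in Problem (1) is described by the $k$-th modulus of the loss, and one method attains it for all finite convex losses. Some limitations remain. Our constant $C(\eta)$ is large and grows exponentially in $1/\eta$, although the algorithm never uses it. For $k$ close to $s$ and $M$ close to $V$, the constants inside (3) matter, and Theorem 4.2 leaves a logarithmic gap for $\ell_\infty$. We have not treated restricted strong convexity or losses that take the value $+\infty$.

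## References

[1] A. Argyriou, R. Foygel, N. Srebro. Sparse prediction with the $k$-support norm. NeurIPS, 2012.

[2] A. Askari, A. d'Aspremont, L. El Ghaoui. Approximation bounds for sparse programs. arXiv:2102.06742.

[3] K. Axiotis, M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. JMLR, 2021.

[4] J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. Theory of Computing, 2017.

[5] D. Dadush, A. Nikolov, K. Talwar, N. Tomczak-Jaegermann. Balancing vectors in any norm. FOCS, 2018.

[6] R. Eldan, M. Singh. Efficient algorithms for discrepancy minimization in convex sets. arXiv:1409.2913.

[7] C.-G. Esseen. On the concentration function of a sum of independent random variables. Z. Wahrscheinlichkeitstheorie verw. Geb., 1968.

[8] D. Foster, H. Karloff, J. Thaler. Variable selection is hard. COLT, 2015.

[9] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

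[10] V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. ACM Trans. Algorithms, 2016.

[11] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat., 1977.

[12] H. Lin, V. Mirrokni, D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.

[13] D. Liu, S. Li, Y. Shen. One-bit compressive sensing with projected subgradient method under sparsity constraints. IEEE Trans. Inf. Theory, 2019.

[14] M. Pilanci, M. Wainwright, L. El Ghaoui. Sparse learning via Boolean relaxations. Math. Program., 2015.

[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.

[16] E. Price, S. Silwal, S. Zhou. Hardness and algorithms for robust and sparse optimization. arXiv:2206.14354.

[17] V. Reis, T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614.

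[18] S. Shalev-Shwartz, N. Srebro, T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM J. Optim., 2010.

[19] M. Udell, S. Boyd. Bounding duality gap for separable problems with linear constraints. arXiv:1410.4158.

[20] R. Vershynin. Integer cells in convex sets. arXiv:math/0403278.

[21] S. Yi, Y. Li. Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738.

[22] G. Yuan. Smoothing proximal gradient methods for nonsmooth sparsity constrained optimization: Optimality conditions and global convergence. ICML, 2024. arXiv:2104.13782.

---

# Appendix

Appendix A collects tools. Appendix B proves the results of Section 3, and Appendix C those of Sections 4 and 5.

## A Some Useful Lemmas

**Lemma A.1** (Kashin [11]). For every $\eta\in(0,1)$ there is $C_{\rm K}(\eta)$ such that each $\mathbb R^N$ has a subspace of codimension at most $\eta N$ on which $\|z\|\le C_{\rm K}\|z\|_1/\sqrt N$.

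**Lemma A.2** (Esseen [7]). There is an absolute $C_0\ge1$ with the following property. Let $X_i$ be independent real random variables, with independent copies $X_i'$. For all $u>0$,

$$\Pr\Big(\Big|\sum_iX_i\Big|\le u\Big)\le C_0\Big(\sum_i\mathbb E\min\{(X_i-X_i')^2/u^2,\,1\}\Big)^{-1/2}.$$

A *label cover instance* is a regular graph with a map $\pi_{e,v}:[N]\to[N']$ for each edge $e$ and each endpoint $v$. A labeling of the vertices by $[N]$ satisfies an edge if the labels of its endpoints have the same image.

**Lemma A.3** (Smooth Label Cover [10]; see also [4]). For every $\zeta>0$ there is $T=T(\zeta)$ such that, for every $\nu>0$, there are $N,N'$ and a polynomial-time reduction from 3SAT to label cover with these properties:

1. For a satisfiable formula, some labeling satisfies all edges. Otherwise, every labeling satisfies less than a $\zeta$ fraction.
2. Every fiber of every $\pi_{e,v}$ has at most $T$ elements.
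3. For each $v$ and $i\ne i'$, at most a $\nu$ fraction of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$.
4. For every $\delta>0$, any $\delta$ fraction of the vertices spans at least a $\delta^2/2$ fraction of the edges.

The next lemma is a weak form of Vershynin's theorem [20, Theorem 4.1]. We include a short proof.

**Lemma A.4.** Let $\delta,\eta\in(0,1)$, and let $\mathcal K\subseteq[-1,1]^N$ be compact and convex with $\operatorname{vol}\mathcal K>(3\delta^\eta)^N$. Then there is $I\subseteq[N]$ with $|I|\ge(1-\eta)N$ such that the projection of $\mathcal K$ to $\mathbb R^I$ contains a translate of $[0,\delta]^I$.

*Proof.* Define the erosion $\mathsf E_i\mathcal K=\{x:x+[0,\delta]e_i\subseteq\mathcal K\}$. Let $\mathsf P_i\mathcal K$ be the projection that deletes coordinate $i$. Both sets are compact and convex. Each line parallel to $e_i$ meets $\mathcal K$ in an interval, so

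$$\operatorname{vol}\mathcal K\le\operatorname{vol}\mathsf E_i\mathcal K+\delta\operatorname{vol}\mathsf P_i\mathcal K,$$

where each volume is taken in its own ambient space.

Apply this for $i=1,\dots,N$ in turn to all the resulting sets. We get

$$\operatorname{vol}\mathcal K\le\sum_{I\subseteq[N]}\delta^{N-|I|}\operatorname{vol}\mathcal K_I,$$

where $\mathcal K_I\subseteq[-1,1]^I$ is obtained by eroding the coordinates in $I$ and deleting the others. By induction on the steps, $\mathcal K_I+[0,\delta]^I$ lies in the projection of $\mathcal K$ to $\mathbb R^I$.

If $\mathcal K_I$ were empty whenever $|I|\ge(1-\eta)N$, the sum would be at most $\delta^{\eta N}\sum_I2^{|I|}=(3\delta^\eta)^N$. This contradicts the hypothesis. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Write $\psi(y)=h(y_0+y)-h(y_0)-\langle q,y\rangle$.

**(a)** For nonnegativity, take $q\in\partial h(y_0)$. For monotonicity, pass to a subspace of $E$. An affine term is absorbed by $q$.

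**(b)** Since $\psi$ is convex and $\psi(0)=0$,

$$\psi(\theta y)\ge\theta\psi(y)\qquad\text{for }\theta\ge1. \tag{7}$$

This gives the first claim. For the second, put $r=\sum_jr_j$ and sum the inequalities $\omega_d(h;r_j)\le(r_j/r)\,\omega_d(h;r)$.

**(c)** Taking $y_0=q=0$ gives $\omega_d\ge r\beta_d$. For the reverse inequality, note that

$$\min\{\psi(y),\psi(-y)\}\le\tfrac12\big[h(y_0+y)+h(y_0-y)\big]-h(y_0). \tag{8}$$

For a seminorm, the right side is at most $h(y)$. ∎

### B.2 Proof of Proposition 3.2

*Quadratics.* The right side of (8) is the quadratic form at $y$. The claim follows from the Courant–Fischer theorem.

*The $\ell_p$ norm, $p\ge2$.* Let $\dim E=d$, and let $y$ be a vertex of $E\cap[-1,1]^m$. At least $d$ of its coordinates equal $\pm1$, so $\|y\|_\infty=1$ and $\|y\|\ge\sqrt d$. Hence

$$\|y\|_p\le\|y\|^{2/p}\le d^{1/p-1/2}\|y\|.$$

A coordinate subspace attains this value.

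*Remaining upper bounds.* By (8), $\omega_d\le L_hr$ for Lipschitz $h$, and $\omega_d\le r^2/(2\mu)$ for $(1/\mu)$-smooth $h$. For the sum of the $j$ largest entries, $L_h=\sqrt j$, and the vertex above gives $\beta_d\le j/\sqrt d$.

*Remaining lower bounds.* Lemma A.1 gives a $d$-dimensional subspace on which $\|y\|_1\ge c\sqrt m\|y\|$. We use it as follows.

- For $p\le2$, apply $\|y\|_p\ge m^{1/p-1}\|y\|_1$.
- The hinge and quantile losses equal $\frac12\|y\|_1$ plus a linear function.
- For the $j$ largest entries, use such a subspace inside $m'=\max(j,2d)$ coordinates. There $h(y)\ge(j/m')\|y\|_1\ge cj\|y\|/\sqrt{m'}$.
- Up to affine terms, the Huber and logistic losses are $\sum_i\phi(y_i)$, with $\phi$ even, convex, and $\phi(u)\ge c'\min(u^2/\mu,|u|)$. By Jensen's inequality, $\sum_i\phi(y_i)\ge m\,\phi(cr/\sqrt m)$. ∎

### B.3 Proof of Lemma 3.3

Put $u_i=\min(|w_i|,\tau)$ and $S=\sum_i(w_i^2-u_i^2)$. For any $z\in[0,1]^n$ with $\sum_iz_i\le s$, Cauchy–Schwarz gives

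$$\sum_i\frac{w_i^2}{z_i}\ge S+\sum_i\frac{u_i^2}{z_i}\ge S+\frac{(\ell\tau)^2}{s}=S+r^2 .$$

Thus $S+r^2\le\|w\|_{(s)}^2\le R^2$, and in particular $r\le R$.

Every $x\in P(w)$ satisfies $\sum_i\min(|x_i|,\tau)=\ell\tau$ and $\sum_i\max(x_i^2-\tau^2,0)=S$. Therefore

$$\|x\|^2\le S+\ell\tau^2=S+r^2s/\ell.$$

**(a)** Combine these bounds with $F(x)=\varphi(x)+\frac V2\|x\|^2$ and $F_R\ge\varphi(w)+\frac V2\|w\|_{(s)}^2$.

**(b)** If $J(x)$ is empty, then $x$ has $\ell\le k$ nonzero entries. Otherwise at most $\ell-1$ entries have magnitude at least $\tau$. Then $\|x\|_0\le\ell-1+D=k$.

**(c)** Each free coordinate varies in an interval of length $\tau$, and the total mass of these coordinates is at most $\ell\tau$. So the diameter is at most $\min(2d\tau,2\ell\tau)$. ∎

### B.4 Proof of Lemma 3.4

After changing signs of coordinates, assume $x\ge0$. Put $\eta_0=\eta/3$ and $\delta=54^{-1/\eta_0}$. Suppose that, with probability greater than $1/2$, some minimizer has more than $d$ free coordinates. We show that (6) fails.

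**Step 1: the subgradients fill a large volume.** A *pattern* records, for each $i\in J(x)$, whether that coordinate equals $0$, equals $\tau$, or is free. There are at most $9^d$ patterns.

Fix a pattern that occurs in $P(x)$ and has $N+1\ge d+1$ free coordinates. Let $i_0$ be one of them. Let $U\in\mathbb R^{n\times N}$ have columns $(e_i-e_{i_0})/2$, where $i$ runs over the other free coordinates.

Choose a point $\hat x\in P(x)$ with this pattern. The points of $P(x)$ with this pattern are $\hat x+Uz$, with $z$ in an open set $O\subseteq\mathbb R^N$. Its closure $\overline O$ has $\ell_1$-diameter at most $2\rho$, because $\|z\|_1\le2\|Uz\|_1$. Define $\Psi(z)=\varphi(\hat x+Uz)$ and the compact set

$$\mathcal S=\{p\in[-1,1]^N:\ tp\in\partial\Psi(z)\text{ for some }z\in\overline O\}.$$

Suppose a minimizer $\hat x+Uz$ of (5) has this pattern. Then $z$ is a local, and hence global, minimizer of the convex function $\Psi-t\langle U^{\mathsf T}g,\cdot\rangle$. Thus $U^{\mathsf T}g\in\mathcal S$.

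Conditionally on $g_{i_0}$, the vector $U^{\mathsf T}g$ is uniform on a cube of side $1$. So this event has probability at most $\operatorname{vol}\mathcal S$. By the union bound, some such pattern satisfies

$$\operatorname{vol}\mathcal S>\tfrac12\,9^{-d}\ge18^{-N}=(3\delta^{\eta_0})^N .$$

Fix that pattern.

**Step 2: $\varphi$ grows in many directions.** Apply Lemma A.4 to the convex hull of $\mathcal S$. It gives a set $I$ of size $d'\ge(1-\eta_0)d$ and a cube with center $q_0\in\mathbb R^I$. For every $z$ supported on $I$,

$$\max_{p\in\mathcal S}\langle p,z\rangle\ge\langle q_0,z\rangle+\tfrac\delta2\|z\|_1 .$$

For each $p\in\mathcal S$, choose $z_p\in\overline O$ with $tp\in\partial\Psi(z_p)$. Fix $p_0\in\mathcal S$, and write $z_0=z_{p_0}$. Two subgradient inequalities give

$$\begin{aligned}\Psi(z_0+z)&\ge\Psi(z_p)+t\langle p,z_0+z-z_p\rangle\\&\ge\Psi(z_0)+t\langle p-p_0,z_0-z_p\rangle+t\langle p,z\rangle\\&\ge\Psi(z_0)-4t\rho+t\langle p,z\rangle .\end{aligned}$$

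The last step uses $\|p-p_0\|_\infty\le2$ and $\|z_0-z_p\|_1\le2\rho$.

Put $x_0=\hat x+Uz_0$, and let $U_I$ consist of the columns of $U$ indexed by $I$. Maximizing over $p$, we obtain

$$\varphi(x_0+U_Iz)-\varphi(x_0)-t\langle q_0,z\rangle\ge t\rho\qquad\text{for all }z\in\mathbb R^I\text{ with }\|z\|_1=10\rho/\delta. \tag{9}$$

**Step 3: transfer to $h$.** The matrix $H_0=H-VI$ is positive semidefinite, with diagonal entries at most $M-V$. Each column of $U_I$ has $\ell_1$-norm one. Hence the positive semidefinite matrix

$$\Sigma=U_I^{\mathsf T}\Big(\frac{A^{\mathsf T}A}{a^2}+\frac{H_0}{M-V}\Big)U_I$$

has trace at most $2d'$. (If $M=V$, then $H_0=0$ and we omit that term.) At most $\eta_0d'$ eigenvalues of $\Sigma$ exceed $2/\eta_0$.

Intersect the span of the other eigenvectors with the subspace from Lemma A.1 for $\eta_0$. This gives $Z\subseteq\mathbb R^I$ with $\dim Z\ge(1-2\eta_0)d'\ge(1-\eta)d$, on which

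$$z^{\mathsf T}\Sigma z\le\frac{2C_{\rm K}^2}{\eta_0d'}\|z\|_1^2\le\frac{4C_{\rm K}^2}{\eta_0d}\|z\|_1^2 .$$

Set $C_1=20C_{\rm K}/(\delta\sqrt{\eta_0})$. Call $z\in Z$ *normalized* if $\|z\|_1=10\rho/\delta$. Every normalized $z$ satisfies

$$\|AU_Iz\|\le a\sigma,\qquad\|U_Iz\|_{H_0}^2\le(M-V)\sigma^2 .$$

Put $y_0=Ax_0-b$ and $\gamma=t\rho-\frac12(M-V)\sigma^2$. If $\gamma\le0$, then (6) fails, so assume $\gamma>0$. Apply Assumption 2.1 to the smooth part of $\varphi$ in (9), and absorb its gradient into the linear term. For some $q_1\in\mathbb R^I$ and all normalized $z$,

$$h(y_0+AU_Iz)-h(y_0)-\langle q_1,z\rangle\ge\gamma .$$

If $AU_Iz=0$ for a normalized $z$, adding the inequalities for $z$ and $-z$ gives $\gamma\le0$. So $AU_I$ is injective on $Z$. The subspace $E=AU_IZ$ therefore has dimension at least $\lceil(1-\eta)d\rceil$. Moreover, there is $q\in\mathbb R^m$ with $\langle q_1,z\rangle=\langle q,AU_Iz\rangle$ on $Z$.

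Each $y\in E$ with $\|y\|=a\sigma$ equals $\theta AU_Iz$ for a normalized $z$ and some $\theta\ge1$. By (7), $h(y_0+y)-h(y_0)-\langle q,y\rangle\ge\gamma$. Hence $\omega_{\lceil(1-\eta)d\rceil}(h;a\sigma)\ge\gamma$, and (6) fails. ∎

## C Proofs for Sections 4 and 5

### C.1 Proofs of Theorems 4.1 and 4.2

If (S1) returns $w$, then $F(w)\le F_R$. Otherwise, the round with target $d$ starts with at most $2d$ free coordinates, and the output is $k$-sparse by Lemma 3.3(b).

We apply Lemma 3.4 with parameter $\eta/2$ in Option I and $1/2$ in Option II. Put $\sigma_d=C_1\rho_d/\sqrt d$, and let $\Gamma_d$ be the corresponding right side of (6).

Consider the first tested strength with $t\rho_d>\Gamma_d$. All trials at that strength fail with probability at most $n^{-2}$. There are at most $n$ rounds. So, with probability at least $1-1/n$, every round accepts a strength with $t\rho_d\le\epsilon/n+2\Gamma_d$.

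An accepted tilt satisfies

$$\varphi(x^+)\le\varphi(x)+t\langle g,x^+-x\rangle\le\varphi(x)+t\rho_d.$$

By Lemma 3.3(a), the output therefore satisfies

$$F(x)-F_R\le\epsilon+2\sum_{j\ge0}\Gamma_{2^jD}+\frac V2r^2\Big(\frac s\ell-1\Big),\qquad r=\frac{\ell\tau}{\sqrt s}\le R. \tag{10}$$

**Option I.** Here $D\ge k/2$, $\ell>\eta k/2$ and $\rho_d\le2r\sqrt s$. With $\sigma=3C_1r\sqrt{s/k}$, we have $\sigma_{2^jD}\le2^{-j/2}\sigma$. Every modulus in (10) has index at least $(1-\eta/2)^2k\ge(1-\eta)k$. Since $2\sum_j2^{-j/2}<7$, Lemma 3.1 gives

$$F(x)-F_R\le\epsilon+\omega_{\lceil(1-\eta)k\rceil}(h;7a\sigma)+2(M-V)\sigma^2+\frac{Vs}{\eta k}r^2-\frac V2r^2 .$$

Theorem 4.1 follows with $C=\max\{21C_1,\sqrt{2/\eta}\}$.

**Option II.** Here $\ell=s$, so the last term of (10) vanishes. Also $\tau\le R/\sqrt s$, which gives

$$\sigma_d\le2C_1R\min\{\sqrt{d/s},\sqrt{s/d}\}.$$

Hence $\sum_j\sigma_{2^j}^2=O(R^2)$.

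Let $j_*=\lfloor\log_2s\rfloor$. The modulus in round $j$ has index $\lceil2^{j-1}\rceil$. We group the rounds as follows.

- Round $0$ is assigned to index $1$.
- Round $j$ with $1\le j\le j_*+1$ is assigned to index $2^{j-1}$.
- All later rounds are assigned to index $2^{j_*}$, which can only increase their moduli.

The radii assigned to index $2^i$ sum to $O(aR\sqrt{2^i/s})$. Lemma 3.1(b) now gives Theorem 4.2. ∎

### C.2 Proof of Proposition 4.3

All points considered have $\ell_1$-norm $\|w\|_1\le\sqrt sR$. Assume again that $x\ge0$.

If a minimizer of (5) has two free coordinates $i,i'$, then moving along $\pm(e_i-e_{i'})$ shows that $t|g_i-g_{i'}|\le2G$. This holds for some pair with probability at most $n^2G/t$. So a trial also succeeds with probability at least $1/2$ when $t>2n^2G$. Apply the argument of Appendix C.1 to the first strength exceeding $\min(\Gamma_d/\rho_d,\,2n^2G)$. This yields the error bounds and the stated number of subproblems on the same event.

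For finite precision, add $\frac{\epsilon'}2\|x\|^2$ to $f$ and keep $V$ unchanged. Taking $\epsilon'$ to be a small constant multiple of $\epsilon/(sR^2)$ changes the objective and the bounds by at most $\epsilon/2$ in total. Problem (4) only needs a feasible solution that is nearly optimal in value.

Each problem (5) is now strongly convex. The ellipsoid method [9], applied in the affine hull of $P(x)$, finds a point of $P(x)$ within $\ell_\infty$-distance $\delta<\tau/n$ of the exact minimizer $x^+$. Its running time, and the number of bits of $g$ that it needs, are polynomial in the input length and $\log(1/\delta)$.

Move each coordinate in $J(x)$ that lies within $\delta$ of $0$ or $\tau$ to that value. This changes the sum over $J(x)$ by at most $n\delta<\tau$. The required sum is an integer multiple of $\tau$, so it can be restored by moving the other coordinates of $J(x)$ within $[0,\tau]$.

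The resulting point lies in $P(x)$, has no more free coordinates than $x^+$, and is within $3n\delta$ of $x^+$ in $\ell_1$. Choosing $\delta$ small enough makes the total additional error at most $\epsilon/2$. ∎

### C.3 Proof of Lemma 4.4

**Parameters.** Put

$$p=\frac1{(1+\eta)K},\qquad\delta=\frac\eta8,\qquad u=\frac{\delta^{3/2}}{2C_0}\,p,\qquad\Lambda=\frac{C_0^2}{\delta^2p(1-p)} .$$

Apply Lemma A.3 with $\zeta=\delta^2/(64\Lambda^2)$, which determines $T$. Then take $\nu=\delta^2/\big(4(16T^2\Lambda)^2\big)$.

**Construction.** Choose a positive integer $L$ such that $pL$ and $L/(1+\eta)$ are integers. For $\xi\in[L]^N$, let $\chi_i(\xi)=1$ if $\xi_i\le pL$, and $\chi_i(\xi)=0$ otherwise. For uniform $\xi$, the $\chi_i$ are independent Bernoulli variables with mean $p$.

The $n$ coordinates are the pairs $(v,\xi)$, where $v$ is a vertex. Put $s=pn$ and $k=Ks=n/(1+\eta)$. Let $W$ consist of all vectors

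$$y_{v,\xi}=\sum_{i=1}^N\alpha_{v,i}\,\chi_i(\xi),$$

where the real coefficients $\alpha$ satisfy $\sum_i\alpha_{v,i}=1$ for each $v$, and

$$\sum_{i:\,\pi_{e,v}(i)=j}\alpha_{v,i}=\sum_{i:\,\pi_{e,v'}(i)=j}\alpha_{v',i}\qquad\text{for each edge }e=vv'\text{ and each }j\in[N']. \tag{11}$$

If this linear system is infeasible, take $W=\{p\mathbf 1\}$ instead.

**(a)** Let $\alpha_v$ be the indicator vector of the label of $v$ in a satisfying labeling. The system holds, and $y$ is a $0/1$ vector with $pn=s$ ones.

**(b)** We claim that every $y\in W$ has at most $2\delta n$ coordinates of magnitude at most $u$. This is clear for $p\mathbf 1$, since $u\le p/2$.

Otherwise, fix coefficients $\alpha$ for $y$. Let $Y_v=y_{v,\xi}$ for uniform $\xi$. Call $v$ *bad* if $\Pr(|Y_v|\le u)>\delta$. It suffices to show that at most a $\delta$ fraction of the vertices is bad.

*A bad vertex has few large coefficients.* Lemma A.2, with $X_i=\alpha_{v,i}\chi_i$, gives

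$$\sum_i\min\{\alpha_{v,i}^2/u^2,\,1\}\le\Lambda . \tag{12}$$

*A bad vertex has at least one large coefficient.* Suppose that all $|\alpha_{v,i}|\le u$. Then (12) gives

$$\operatorname{Var}Y_v=p(1-p)\sum_i\alpha_{v,i}^2\le\frac{C_0^2u^2}{\delta^2}=\frac{\delta p^2}4 .$$

Since $\mathbb EY_v=p$ and $u\le p/2$, Chebyshev's inequality gives $\Pr(|Y_v|\le u)\le\delta$. This is a contradiction. So there is $i_v$ with $|\alpha_{v,i_v}|>u$.

*Decoding.* We use the two-threshold decoding of [10, 4]. For bad $v$, put

$$\mathcal L_v=\{i:|\alpha_{v,i}|>u/2\},\qquad\mathcal L'_v=\{i:|\alpha_{v,i}|>u/(4T)\}.$$

By (12), $|\mathcal L_v|\le4\Lambda$ and $|\mathcal L_v'|\le16T^2\Lambda$.

Call an edge $e$ *good* if both endpoints are bad and, at each endpoint $v$, the map $\pi_{e,v}$ is injective on $\mathcal L_v'$. Suppose more than a $\delta$ fraction of the vertices is bad. By regularity and properties 3 and 4 of Lemma A.3, the fraction of good edges is at least

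$$\delta^2/2-\nu(16T^2\Lambda)^2=\delta^2/4.$$

Let $e=vv'$ be good, and put $j=\pi_{e,v}(i_v)$. At either endpoint, the fiber over $j$ contains at most one label from the larger list $\mathcal L'$. Its other labels contribute at most $T\cdot u/(4T)=u/4$ in absolute value.

Thus the left side of (11) exceeds $3u/4$ in absolute value. So does the right side. Hence the fiber at $v'$ contains a label from $\mathcal L_{v'}$.

Label each bad $v$ independently and uniformly from $\mathcal L_v$, and label the other vertices arbitrarily. Each good edge is satisfied with probability at least $(4\Lambda)^{-2}$. So some labeling satisfies at least a $\delta^2/(64\Lambda^2)=\zeta$ fraction of the edges. This contradicts property 1 and proves the claim.

*The distance bound.* A $k$-sparse $x$ vanishes on at least $n-k\ge\eta n/2$ coordinates. For any $y\in W$, at least $\eta n/4$ of these have $|y_i|>u$. Also $p\sqrt n=s/\sqrt n\ge s/\sqrt{2k}$. Therefore

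$$\|x-y\|\ge\frac{u\sqrt{\eta n}}2\ge\frac{\delta^{3/2}\sqrt\eta}{4\sqrt2\,C_0}\cdot\frac s{\sqrt k}.$$

The first factor on the right is $c_1$. It depends only on $\eta$. ∎

### C.4 Proof of Theorem 4.5

Apply Lemma 4.4 with a rational $\eta'\in[\eta/2,\eta]$, and put $c=c_1/2$. Then $n\le\lceil(1+\eta)k\rceil$.

Let $(r,y_0,q,E)$ be the witness. Since $\gamma\ge0$, we have $r>0$. Write $\psi(y)=h(y_0+y)-h(y_0)-\langle q,y\rangle$. Let $\gamma_h$ be the minimum of $\psi$ on the sphere of radius $car\sqrt{s/k}$ in $E$.

If $\gamma_h>0$, let $Q\in\mathbb R^{m\times n}$ have orthonormal columns in $E$. Otherwise, or if the witness is $r$ alone, take $Q=0$, $y_0=q=0$ and $\gamma_h=0$. In both cases,

$$\gamma_h+\frac{c^2Ms}{2k}r^2-\frac V2r^2>\gamma . \tag{13}$$

Let $B$ be the orthogonal projector whose kernel is the direction space of $W$. Let $b_0$ be the common value of $By$ for $y\in W$. Put $\tau=r/(2\sqrt s)$ and $z(x)=Bx-\tau b_0$, so that $\|z(x)\|=\tau\operatorname{dist}(x/\tau,W)$. Define

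$$A=aQB,\qquad b=a\tau Qb_0-y_0,$$

$$f(x)=\frac V2\|x\|^2+\frac{M-V}2\|z(x)\|^2-\langle q,aQz(x)\rangle-h(y_0).$$

These data satisfy (a), and

$$F(x)=\frac V2\|x\|^2+\frac{M-V}2\|z(x)\|^2+\psi\big(aQz(x)\big).$$

Call $x$ *far* if $\operatorname{dist}(x/\tau,W)\ge c_1s/\sqrt k$. This is equivalent to $\|z(x)\|\ge cr\sqrt{s/k}$. By (7), (13) and $c\le1/2$, every far $x$ satisfies

$$F(x)\ge\frac{c^2(M-V)s}{2k}r^2+\gamma_h>\gamma+\frac V8r^2 .$$

Suppose $\Phi$ is satisfiable. Multiply the vector from Lemma 4.4(a) by $\tau$. The result is $s$-sparse, has norm $r/2\le R$, and has $z=0$. So $F_R\le Vr^2/8$, and no $x$ with $F(x)\le F_R+\gamma$ is far.

If $\Phi$ is unsatisfiable, every $k$-sparse $x$ is far, by Lemma 4.4(b). Testing whether $x$ is far therefore decides $\Phi$. The test is linear algebra and does not evaluate $h$. This proves (b).

For the last assertion, let $k=s$. Take $\tau=R/\sqrt s$, and add $-V\tau\sum_ix_i$ to $f$. Every $s$-sparse $x$ satisfies

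$$\frac V2\|x\|^2-V\tau\sum_ix_i\ge-\frac V2R^2 .$$

Equality holds at the scaled $0/1$ vector, so $F_R\le-\frac V2R^2$ when $\Phi$ is satisfiable. A far $s$-sparse $x$ has $\|z(x)\|\ge cR$. Its objective value is therefore at least $-\frac V2R^2+\gamma_h+\frac12c^2(M-V)R^2$, where $\gamma_h$ is now taken at radius $caR$. The same test applies.

For rational inputs, take $c_1$ rational, round $\tau$ down by a factor of at most two, and replace $Q$ by a rational matrix with range in $E$ and singular values in $[1/2,1]$. These changes only reduce $c$ by an absolute factor. ∎

### C.5 Proof of Corollary 5.1

**(a)** Here $M=V=\lambda$. By Theorem 4.2 and Proposition 3.2, the error is at most

$$CaR\,s^{-1/2}\sum_{j\le\log_2s}2^{j/p}+\epsilon.$$

The sum is $O(s^{1/p}\min\{p,\log2s\})$. Take $\epsilon=aR/\sqrt s$.

**(b)** Here $L_h=1$, and we may take $a\le\|A\|$. For $p>2$, the bound in (a) is at most $\delta\|A\|R$ once $s\ge s_0(\delta,p)$. For smaller $s$, enumerate the at most $n^{s_0}$ supports and solve a convex problem on each.

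**(c)** Here $L_h=m^{1/p-1/2}$. Take $\eta=1/2$ and $d=\lceil3s/2\rceil$. There is a standard explicit sample space of $d$ four-wise independent signs with $m=O(d^2)$ points. Let the rows of $Q\in\mathbb R^{m\times d}$ be these points divided by $\sqrt m$.

The columns of $Q$ are orthonormal. For a linear form $X$ in the signs, $\mathbb EX^4\le3(\mathbb EX^2)^2$, so Hölder's inequality gives $\|Qz\|_1\ge\sqrt{m/3}\,\|z\|$. Hence $\|Qz\|_p\ge L_h\|z\|/\sqrt3$.

The range of $Q$, with $y_0=q=0$ and $r=R$, is thus a witness computable in polynomial time. Apply Theorem 4.5 with $K=1$, $V=M=0$ and $\gamma=cL_haR/2$. ∎
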